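# A Lower Bound and a Matching Confidence Interval for Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

We determine how short a confidence interval for the solution selected by a simulation search can be if it reuses the search data and must be valid for every search. Outputs are independent and normal with known variances. For a solution that received $n$ of $B$ replications, we give an explicit interval of level $1-\alpha$ whose squared critical value is $2L+3\ln L+O(1)$ for large $L=\ln(B/(\alpha n))$, however many solutions there are. No nonrandomized rule lowers this value by more than an absolute constant throughout the sample sizes $[n,2n]$, provided that $\alpha\le1/2$, that $n$ lies between a constant multiple of $L$ and $B/4$, and that there are sufficiently many solutions.

Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

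General Terms: Theory

Additional Key Words and Phrases: Adaptive sampling, lower bounds, random search, simultaneous confidence intervals

## 1. INTRODUCTION

By a *search* we mean any algorithm that uses the simulation outputs seen so far to decide which solution to simulate next and when to stop. The NP+SSM+HC algorithm of Pichitlamken and Nelson [2003] is a search that keeps all of its data and reports the solution with the largest cumulative sample mean. When the optimum is unique, their Theorem 3.3 supplies a confidence interval whose critical value does not involve the number of feasible solutions. That theorem describes a limit in which every solution is visited infinitely often. In their buffer allocation example, however, there are two optima, and the algorithm sees fewer than 2% of the 21,660 solutions. They also stress that other heuristics can be embedded in their framework without harming convergence. We ask how much wider their interval must become if it is to hold at a finite budget, whatever heuristics are used.

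Reusing search data is known to be delicate. Boesel et al. [2003] apply ranking and selection after the search, and Eckman and Henderson [2018] show that such guarantees can fail when the search is adaptive. The usual remedy is to give each solution an interval that holds at all sample sizes, and then to take a union bound over solutions (see Robbins [1970], Jamieson et al. [2014], Howard et al. [2021], and Kaufmann and Koolen [2021]). With $v$ solutions this adds about $2\ln v$ to the squared critical value. Shin et al. [2019] instead charge for the information in the selected index, which can also grow with $v$. Andrews et al. [2024] obtain intervals for the winner when the design and the selection rule are specified.

Critical values close to $\sqrt{2\ln(B/n)}$ appear in two other settings. Bandit indices such as that of Audibert and Bubeck [2009] use them without claiming simultaneous coverage. The multiscale bound of Dümbgen and Spokoiny [2001] controls all blocks of consecutive terms in one noise sequence (see also Siegmund and Venkatraman [1995]). It therefore applies to searches that never return to a solution, but not to searches with memory, which interleave their visits.

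In this article, we show that the number of solutions can be removed from the critical value for all searches, and we prove that the resulting interval is essentially the shortest possible.

The setting is as follows. Solution $i\in\{1,\dots,v\}$ has outputs $Y_{ip}=\mu_i+\sigma_i\xi_{ip}$, $p=1,2,\dots$. Except in Theorem 3.4, the $\xi_{ip}$ are independent standard normal variables and the $\sigma_i>0$ are known. The means are arbitrary and may be tied. Let $\bar Y_i(n)$ be the average of the first $n$ outputs of solution $i$, and put

$$S_i(n)=\sum_{p=1}^n\xi_{ip},\qquad Z_i(n)=\frac{S_i(n)}{\sqrt n}=\frac{\sqrt n\,(\bar Y_i(n)-\mu_i)}{\sigma_i}.$$

A search, which may be randomized, ends with $n_i$ replications of solution $i$ and $\tau=\sum_i n_i\ge1$ in total. It has *budget* $B$ if $\tau\le B$, and *expected budget* $B$ if $\mathrm E[\tau]\le B$. The *selected solution* $\hat\imath$ maximizes $\bar Y_i(n_i)$ over the solutions simulated. An interval of half-width $x\sigma_i/\sqrt{n_i}$ has *critical value* $x$. We write $\bar\Phi$ for the standard normal upper tail.

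If the $n_i$ were fixed in advance, we could give solution $i$ the error probability $\alpha n_i/B$ and apply Bonferroni's inequality. The squared critical value would be $2L-\ln L+O(1)$, where $L=\ln(B/(\alpha n_i))$. A search can defeat this allocation by abandoning a solution early unless its error is large. Our results show that the damage is limited and that it cannot be avoided: the term $-\ln L$ must be replaced by $+3\ln L$.

Section 2 describes the interval, and Section 3 states its properties together with the lower bounds. Section 4 gives numerical values, and Section 5 concludes. The proofs are in the appendixes.

## 2. BUDGET-WEIGHTED INTERVALS

Define the even function $G$ by $G(z)=0$ for $|z|\le1$ and

$$G(z)=(z-1)^2+\int_1^z(z-u)^2e^{(u^2-1)/2}\,du,\qquad z\ge1.\tag{1}$$

It increases from $0$ to $\infty$ on $[1,\infty)$. Let $g$ be its inverse there.

**Procedure BWI**

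(1) *Search.* Fix $\alpha\in(0,1)$ and $B$, and run any search with expected budget $B$.

(2) *Intervals.* For each solution simulated, report

$$\bar Y_i(n_i)\pm\frac{\sigma_i}{\sqrt{n_i}}\;g\!\left(\frac{B}{\alpha n_i}\right).\tag{2}$$

(3) *Screening.* Retain the solutions whose upper limit is at least as large as every lower limit.

The function $G$ is chosen so that one more replication raises the expected value of $nG(Z_i(n))$ by at most one. The sum of these quantities over all solutions therefore has mean at most $B$. Unvisited solutions contribute nothing to the sum, which is why $v$ plays no role.

We record some properties of $G$. Let $w(z)=e^{(z^2-1)/2}$ and $I(z)=\int_1^z w(u)\,du$. For $z>1$, integration by parts gives

$$G=z^2+(z^2-1)I-zw,\qquad G'=2z+2zI-2w,\qquad G''=2+2I.\tag{3}$$

Thus $G'$ is locally Lipschitz on the real line, and

$$G(z)-\tfrac12zG'(z)+\tfrac12G''(z)=\mathbf 1\{|z|>1\},\qquad |z|\ne1.\tag{4}$$

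Since $G'''=2w$, l'Hôpital's rule yields

$$G'(z)\sim 2w(z)/z^2,\qquad G(z)\sim 2w(z)/z^3\qquad(z\to\infty).\tag{5}$$

Taking logarithms and inverting,

$$g(e^L)^2=2L+3\ln L+1+\ln2+o(1)\qquad(L\to\infty).\tag{6}$$

## 3. PROPERTIES OF BWI

The first result gives coverage for all solutions at all times during the search (see Appendix A).

THEOREM 3.1. *For any $v$, any means, and any search with expected budget $B$,*

$$\Pr\left\{|Z_i(n)|<g\!\left(\frac B{\alpha n}\right)\text{ for all }i\text{ and all }1\le n\le n_i\right\}\ge1-\alpha .$$

On this event, interval (2) for the selected solution contains $\mu_{\hat\imath}$, its lower limit is a lower bound on the optimal value, and Step (3) retains every solution that is best among those simulated. If $\hat\imath$ is optimal with probability tending to one, as in Theorem 3.2 of Pichitlamken and Nelson, then the interval covers the optimal value with limiting probability at least $1-\alpha$, with or without ties.

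Next we construct searches that use up the whole error probability (see Appendix B).

THEOREM 3.2. *Fix $\alpha\in(0,1)$. Let $P_B$ be the supremum, over all problems and all searches with expected budget $B$, of the probability that interval (2) for the selected solution misses $\mu_{\hat\imath}$. Then $P_B\to\alpha$ as $B\to\infty$. If only searches with budget $B$ are allowed, the lower limit of the supremum is at least $1-e^{-\alpha}$.*

Hence, under an expected budget, the argument of $g$ in (2) cannot be multiplied by any constant less than one.

It remains conceivable that a different kind of interval is much shorter. It might correct the sample mean for bias, discount early observations, or borrow information from other solutions. To include all of these, let a *rule* be any measurable map from the complete history of a search to a closed interval. The rule may depend on $v$, $B$ and $\alpha$. Take $\sigma_i=1$, and call the rule *valid* if it covers $\mu_{\hat\imath}$ with probability at least $1-\alpha$ for all means and all searches with budget $B$. This requirement is in the spirit of Berk et al. [2013]. Our main lower bound is the following (see Appendix C).

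THEOREM 3.3. *There is an absolute constant $K$ with the following property. Let $\alpha\le1/2$, let $n$ be an integer, put $\gamma=g(B/(\alpha n))$, and suppose that*

$$\gamma^2\le n\le B/4\qquad\text{and}\qquad v\ge\gamma^2B/n .$$

*If a valid rule has half-width at most $x/\sqrt{n_{\hat\imath}}$ whenever $n\le n_{\hat\imath}\le2n$, then*

$$x^2\ge\gamma^2-K .$$

BWI is a valid rule with $x=\gamma$. Under these conditions the smallest attainable $x^2$ is therefore $2L+3\ln L+O(1)$, by (6). The lower bound asks only for coverage of the selected solution at termination, so the much stronger guarantee of Theorem 3.1 costs no more than an additive constant.

Finally, normality and known variances can be dropped for well-sampled solutions (see Appendix D).

THEOREM 3.4. *Let the $\xi_{ip}$ be independent, and identically distributed for each $i$, with mean $0$, variance $1$ and fourth moment at most $\kappa$. Replace $\sigma_i$ in (2) by the sample standard deviation. For any search with budget $B\ge2$, the probability that some solution with $n_i\ge B^{3/4}$ is not covered is at most $\alpha+CB^{-1/8}\ln B$, where $C$ depends only on $\alpha$ and $\kappa$.*

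## 4. NUMERICAL ILLUSTRATION

Table I lists critical values evaluated from (3). The second row solves $2\bar\Phi(x)=\alpha n/B$, which would suffice if the sample sizes were fixed in advance.

Table I. Critical values for $\alpha=0.05$

| Share of the budget, $n/B$ | 1 | 1/2 | 1/15 | 1/100 | 1/1000 |
|---|---|---|---|---|---|
| BWI, any search | 3.30 | 3.62 | 4.34 | 4.86 | 5.39 |
| Fixed sample sizes | 1.96 | 2.24 | 2.94 | 3.48 | 4.06 |

In the buffer allocation experiment of Pichitlamken and Nelson, the sampling step of each iteration chooses at most 15 solutions, including the current best. A solution that remains best therefore receives at least 1/15 of the replications, apart from those requested by the selection and hill-climbing steps. At that share the critical value is 4.34, for any budget and any feasible region. By comparison, Bonferroni's inequality over all 21,660 solutions gives 4.72 before any allowance is made for adaptive sample sizes. When only a few solutions are simulated, a union bound over them can be shorter than BWI.

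## 5. CONCLUSION

For normal outputs with known variances, the interval of Pichitlamken and Nelson can be turned into a finite-budget interval for the selected solution that holds for every search. Its critical value depends only on $\alpha$ and on that solution's share of the budget. Theorems 3.2 and 3.3 show how little room is left for improvement.

The lower bounds have three limitations. They concern rules that must serve every search, and the searches that prove them are tuned to the problem, so a rule designed for one known algorithm may do better. They bound the worst-case length, so they allow shorter intervals on favorable data. Also, we have not optimized $K$, and Theorem 3.3 is informative only for large $L$.

## APPENDIXES

## A. PROOF OF THEOREM 3.1

Let $U(t,s)=tG(s/\sqrt t)$ for $t>0$, and $U(0,0)=0$. Throughout, $W$ is a standard Brownian motion.

The first lemma is a ratio inequality. Inequalities of this type with weight $e^{az^2}$, $a<1/2$, are due to Kikuchi [1989]. Bounding a Brownian functional by the mean stopping time through a smooth-fit solution is a standard method (e.g., Peskir [1998]).

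LEMMA A.1. *Let $R$ be a stopping time of $W$ with finite mean. If $t>0$, or if $t=s=0$, then*

$$\mathrm E[U(t+R,s+W_R)]\le U(t,s)+\mathrm E[R].$$

PROOF. Let $t>0$ and $X_u=(s+W_{u-t})/\sqrt u$ for $u\ge t$. Then $dX=u^{-1/2}dW-X\,du/(2u)$. Itô's formula applies to $G$ because $G'$ is locally Lipschitz. By (4),

$$d\,[uG(X_u)]=\mathbf 1\{|X_u|>1\}\,du+\sqrt u\,G'(X_u)\,dW.\tag{7}$$

Since $U\ge0$, localization and Fatou's lemma prove the first case.

Taking $s=0$ and $R=1-t$, and letting $t\downarrow0$, gives $\mathrm E[G(W_1)]\le1$. Hence $\mathrm E[U(t,W_t)]\le t$ for all $t>0$. Now condition on the path up to time $t$ and apply the first case to $(R-t)^+$. This gives

$$\mathrm E[U(R\vee t,W_{R\vee t})]\le t+\mathrm E[R].$$

Fatou's lemma as $t\downarrow0$ proves the second case. □

LEMMA A.2. *For each $i$, let $Q_i(n)\ge0$ be a function of the first $n$ replications of solution $i$, with $Q_i(0)=0$. Suppose that the conditional mean of $Q_i(n+1)$ given those replications is at most $Q_i(n)+1$. Then, for any search and any $A>0$,*

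$$\Pr\{Q_i(n)\ge A\text{ for some }i\text{ and some }n\le n_i\}\le\mathrm E[\tau]/A .$$

PROOF. Let $M_t$ be the sum of the current values of the $Q_i$ after $t\wedge\tau$ replications. The next replication changes one term. That term is chosen from the past, and the new replication is independent of the past given the choice. So the conditional mean of $M_{t+1}$ is at most $M_t+\mathbf 1\{\tau>t\}$.

Let $\zeta$ be the first time at which $M_t\ge A$. Then $A\Pr\{\zeta\le t\}\le\mathrm E[M_{\zeta\wedge t}]\le\mathrm E[\tau]$. The event in the lemma implies $\zeta<\infty$, and we let $t\to\infty$. □

By Lemma A.1 with $R=1$, Lemma A.2 applies to $Q_i(n)=U(n,S_i(n))=nG(Z_i(n))$. Taking $A=B/\alpha$ proves Theorem 3.1. □

## B. PROOF OF THEOREM 3.2

Theorem 3.1 gives $P_B\le\alpha$. For the converse, we use a search that samples a solution only while the drift in (7) equals one, apart from a short initial stage. Fix $0<\eta<\alpha/2$ and let $M=\alpha\eta^3$.

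*Step 1: A Brownian trial.* For $0<\varepsilon<M$, let $\rho$ be the first $t\ge\varepsilon$ at which $W_t\le\sqrt t$, or $U(t,W_t)\ge1$, or $t=M$. The trial *succeeds* if $W_\rho>\sqrt\rho$ and $U(\rho,W_\rho)\ge1$. Let $\pi$ be the probability of success, and let $D=\{\rho>\varepsilon\}$.

On $D$, the process $U(t,W_t)$ stays in $[0,1]$ and has drift one between $\varepsilon$ and $\rho$. Its martingale part is therefore bounded, and

$$\mathrm E[\rho]-\varepsilon=\mathrm E[U(\rho,W_\rho)-U(\varepsilon,W_\varepsilon);D]\le\mathrm E[U(\rho,W_\rho);D].$$

On $D$, the value $U(\rho,W_\rho)$ is one if the trial succeeds. Otherwise it is at most $C_M(W_\rho^2-\rho)$, where $C_M$ is the finite supremum of $G(z)/(z^2-1)$ over $1<z\le g(1/M)$. Moreover, $W_\rho^2-\rho\ge0$ on $D$, and optional stopping gives $\mathrm E[W_\rho^2-\rho;D]=\mathrm E[W_\varepsilon^2-\varepsilon;D]\le\varepsilon$. Thus

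$$\mathrm E[\rho]\le\pi+(1+C_M)\varepsilon.\tag{8}$$

Let $\rho_0=\inf\{t\ge1:W_t\le\sqrt t\}$, which is finite almost surely. Its mean is infinite, a classical fact about square-root boundaries (see Shepp [1967]). Indeed, a finite mean would allow optional stopping and give

$$0=\mathrm E[W_{\rho_0}^2-\rho_0;W_1>1]=\mathrm E[W_1^2-1;W_1>1]>0.$$

By Brownian scaling, $\rho/\varepsilon$ has the law of the minimum of $\rho_0$, $M/\varepsilon$, and the first $t\ge1$ with $U(t,W_t)\ge1/\varepsilon$. This minimum increases to $\rho_0$ as $\varepsilon\downarrow0$, so $\mathrm E[\rho]/\varepsilon\to\infty$. Also,

$$\pi\le\Pr\Big\{\max_{1\le t\le\rho_0}U(t,W_t)\ge1/\varepsilon\Big\}\to0.$$

In view of (8), we can fix $\varepsilon$ so that $\pi<\eta$ and $\mathrm E[\rho]<(1+\eta)\pi$.

*Step 2: A discrete trial.* Let $A=B/\alpha$. A trial simulates one solution until the first $n\ge\varepsilon A$ at which $Z(n)\le1$, or $Z(n)>g(A/n)$, or $n=\lfloor MA\rfloor$. It succeeds if it ends with $Z(n)>g(A/n)$. Let $\pi_A$ be its success probability and $c_A$ its mean length.

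Represent $S(n)$ as $\sqrt A\,W_{n/A}$. The discrete trial is then the Brownian trial monitored on a grid of spacing $1/A$. The boundaries $\sqrt t$ and $\sqrt t\,g(1/t)$ are smooth and disjoint. Almost surely, $W$ lies on neither at times $\varepsilon$ and $M$. By the strong Markov property and the law of the iterated logarithm, $W$ also passes strictly beyond a boundary immediately after first reaching it.

Hence, as $A\to\infty$, the scaled length and the success indicator converge almost surely to those of Step 1. Both are bounded, so for all large $B$,

$$\pi_A<\eta,\qquad c_A\le(1+\eta)A\pi_A.\tag{9}$$

*Step 3: The search.* Run trials on solutions $1,\dots,J$ in turn, and stop at the first success. A success occurs with probability $P=1-(1-\pi_A)^J$, and

$$\mathrm E[\tau]=c_AP/\pi_A\le(1+\eta)AP.$$

Take the largest $J$ for which $P\le\alpha/(1+\eta)$. Then $\mathrm E[\tau]\le B$ and $P\ge\alpha/(1+\eta)-\eta$.

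For a search with budget $B$, take instead $J=\lfloor(1-\eta)B/c_A\rfloor$, and stop also when the budget is spent. The total length of $J$ trials has mean at most $(1-\eta)B$ and variance at most $Jc_AMA\le\eta^3B^2$. By Chebyshev's inequality it exceeds $B$ with probability at most $\eta$. By (9), $J\pi_A\ge\alpha(1-\eta)/(1+\eta)-\eta$. A success within the budget therefore has probability at least

$$1-\exp\{-\alpha(1-\eta)/(1+\eta)+\eta\}-\eta .$$

In both cases, let $\sigma_i=1$ and $\mu_i=i\Delta$. These numbers are built into the search, so it can compute $Z_i(n)$. Its course does not depend on $\Delta$. As $\Delta\to\infty$, the last solution simulated is the selected one with probability tending to one. After a success, interval (2) for that solution lies entirely above its mean. Letting $\Delta\to\infty$, then $B\to\infty$, and then $\eta\to0$ proves both assertions. □

## C. PROOF OF THEOREM 3.3

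Since $G(\gamma)=B/(\alpha n)\ge8>G(2)$, we have $\gamma>2$. There is nothing to prove if $x>\gamma$. Replacing $x$ by $\max\{x,2\}$ preserves the hypothesis and changes $x^2$ by at most 4. So assume $2\le x\le\gamma$, and put

$$\theta=x/\sqrt n\le1,\qquad p=\bar\Phi(x),\qquad J=\lfloor B\theta^2/720\rfloor+1.$$

Because $B\theta^2\ge16$, we have $J\le B\theta^2\le v$.

*Step 1: A cheap trial.* A trial simulates solution $i$ until the first $m$ at which

$$m=2n\qquad\text{or}\qquad|S_i(m)|<\theta m/2-6/\theta.$$

Let $\nu_i$ be its length. For $m\ge24/\theta^2$,

$$\Pr\{\nu_i>m\}\le\Pr\{|S_i(m)|\ge\theta m/4\}\le2e^{-\theta^2m/32}.$$

Summing over $m$,

$$\mathrm E[\nu_i]\le24/\theta^2+1+64/\theta^2\le90/\theta^2.\tag{10}$$

The trial rarely abandons a solution that would go on to have a large error. Let $n\le m\le2n$, and condition on $S_i(m)=s\ge x\sqrt m$, so that $s\ge\theta m/\sqrt2$. The partial sums are then a Brownian bridge observed at integer times. The bridge starts at distance $a=6/\theta$ above the line $t\mapsto\theta t/2-6/\theta$, and ends at distance $b\ge(1/\sqrt2-1/2)\theta m$ above it. It touches the line with probability

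$$e^{-2ab/m}\le e^{-12(1/\sqrt2-1/2)}<0.1.$$

Negative $s$ is symmetric. Therefore

$$\Pr\{|Z_i(m)|>x,\ \nu_i<m\}\le0.2\,p.\tag{11}$$

*Step 2: An error at one sample size.* Draw the means independently, with $\mu_i\sim N(i\Delta,r^2)$, and run trials on solutions $1,\dots,J$ in turn. In this step and the next, fix $i$ and condition on the means and outputs of the earlier solutions. They are independent of $\mu_i$ and of the $\xi_{ip}$.

For $n\le m\le2n$, consider the history formed by the earlier trials followed by $Y_{i1},\dots,Y_{im}$, whether or not $\nu_i\ge m$. If this history has length at most $B$ and its selected solution is $i$, let $C_i(m)$ be the interval that the rule assigns to it. Otherwise let $C_i(m)=\{\bar Y_i(m)\}$. In either case $C_i(m)$ is a function of $Y_{i1},\dots,Y_{im}$ and has half-width at most $x/\sqrt m$.

If the midpoint of $C_i(m)$ is at most $\bar Y_i(m)$, then $Z_i(m)<-x$ implies $\mu_i\notin C_i(m)$. Otherwise $Z_i(m)>x$ implies the same. Writing $\Pr_m$ for probability given $Y_{i1},\dots,Y_{im}$, we obtain

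$$\Pr\{|Z_i(m)|>x,\ \mu_i\notin C_i(m)\}\ge\mathrm E\big[\min\big(\mathrm{Pr}_m\{Z_i(m)>x\},\ \mathrm{Pr}_m\{Z_i(m)<-x\}\big)\big].$$

Under $\Pr_m$, the variable $Z_i(m)$ is normal with variance $mr^2/(1+mr^2)$, and its conditional mean has the law $N(0,1/(1+mr^2))$. The right side therefore does not depend on the rule, on $i$, or on $\Delta$, and it tends to $p$ as $r\to\infty$. Fix $r$ so that it is at least $0.9p$ for all $m\in[n,2n]$. Define

$$F_i(m)=\{\nu_i\ge m,\ |Z_i(m)|>x,\ \mu_i\notin C_i(m)\}.$$

By (11), $\Pr\{F_i(m)\}\ge0.7p$.

*Step 3: Errors at different sample sizes overlap little.* Let $d=\lceil n/x^2\rceil\le2n/x^2$. Consider the checkpoints $n,n+d,n+2d,\dots$ in $[n,2n]$. Their number $\ell$ is at least $n/d\ge x^2/2$.

Let $Z$ and $Z'$ be the values of $Z_i$ at checkpoints $m$ and $m+hd$, where $h\ge1$. Their correlation $\lambda\ge0$ satisfies $1-\lambda^2=hd/(m+hd)\ge h/(2x^2)$. Hence $(1-\lambda)/(1+\lambda)\ge h/(8x^2)$.

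Each of the four variables $\pm Z\pm Z'$ has variance at most $2(1+\lambda)$. Since $e^{z^2/2}\bar\Phi(z)$ is decreasing,

$$\Pr\{|Z|>x,\ |Z'|>x\}\le4\bar\Phi\!\left(x\sqrt{\frac2{1+\lambda}}\right)\le4p\exp\left\{-\frac{x^2}2\cdot\frac{1-\lambda}{1+\lambda}\right\}\le4pe^{-h/16}.$$

Let $X$ count the checkpoints at which $F_i(m)$ occurs. Then $\mathrm E[X]\ge0.7\ell p$, and

$$\mathrm E[X^2]\le2\ell p+2\ell\sum_{h\ge1}4pe^{-h/16}\le130\,\ell p .$$

By the Cauchy–Schwarz inequality, whatever happened in the earlier trials,

$$\Pr\{X>0\}\ge\frac{(\mathrm E[X])^2}{\mathrm E[X^2]}\ge\frac{x^2p}{600}\equiv q.\tag{12}$$

*Step 4: Combining the trials.* Call an occurrence of $F_i(m)$ at a checkpoint a *hit*. Let $H$ be the event that a hit occurs within the first $B$ replications. Let $D_i$ be the event that the first $i-1$ trials contain no hit and use at most $B/2$ replications.

By (10), those trials have mean total length at most $B/8$, so they use more than $B/2$ replications with probability at most $1/4$. If they use at most $B/2$ and contain a hit, then $H$ occurs. Thus $\Pr\{D_i\}\ge3/4-\Pr\{H\}$.

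The events "$D_i$ occurs and trial $i$ contains a hit" are disjoint. Each implies $H$, because $2n\le B/2$. By (12), $\Pr\{H\}\ge Jq\,(3/4-\Pr\{H\})$, that is,

$$\Pr\{H\}\ge\frac34\cdot\frac{Jq}{1+Jq}.\tag{13}$$

For each fixed vector of means, consider the search that runs these trials and stops at the first hit, or when the trials or the budget run out. With the means and the rule fixed, a hit is determined by the history, so this is a search with budget $B$. On $H$ the rule fails to cover, unless the last solution simulated is not the selected one.

That exception requires $\bar Y_i(m)\ge\bar Y_j(m')$ for some $i<j\le J$ and $m,m'\le2n$. Its probability tends to zero as $\Delta\to\infty$. Averaging the validity of the rule over the means and letting $\Delta\to\infty$, we find that the right side of (13) is at most $\alpha$. As $\alpha\le1/2$, this gives $Jq\le4\alpha$. Substituting $J\ge Bx^2/(720n)$ and (12),

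$$x^4\bar\Phi(x)\,G(\gamma)\le4\cdot720\cdot600.\tag{14}$$

Finally, let $f(z)=e^{z^2/2}/z^3$. On $[2,\infty)$, both $G(z)/f(z)$ and $z^4\bar\Phi(z)f(z)$ are continuous and positive. They have positive limits, by (5) and Mills' ratio, so both are bounded away from zero. Hence (14) gives $f(\gamma)/f(x)\le K_1$ for an absolute constant $K_1$. For $z\ge2$, the derivative of $\ln f$ with respect to $z^2$ is $1/2-3/(2z^2)\ge1/8$. Therefore $\gamma^2-x^2\le8\ln K_1$, and the theorem holds with $K=4+8\ln K_1$. □

## D. PROOF OF THEOREM 3.4

We use Skorokhod's embedding [Billingsley 1995, Section 37]: if $\xi$ has mean zero and finite variance, there is a stopping time $R$ such that $W_R$ has the law of $\xi$, $\mathrm E[R]=\mathrm E[\xi^2]$ and $\mathrm E[R^2]\le4\mathrm E[\xi^4]$.

Realize each $\xi_{ip}$ in this way with its own independent Brownian motion. Regard its stopping time $R_{ip}$ as a part of the replication that the search does not see. Let $V_i(n)=\sum_{p\le n}R_{ip}$. Lemmas A.1 and A.2 give, for every $A>0$,

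$$\Pr\{U(V_i(n_i),S_i(n_i))\ge A\text{ for some }i\}\le B/A.\tag{15}$$

Let $X_{ip}$ denote any one of $R_{ip}-1$, $\xi_{ip}$ and $\xi_{ip}^2-1$. It has mean zero and variance at most $4\kappa$, so Lemma A.2 applies to $Q_i(n)=(\sum_{p\le n}X_{ip})^2/(4\kappa)$. Outside an event of probability at most $12\kappa B^{-1/4}$, all three sums are therefore smaller than $B^{5/8}$ in absolute value, for every solution.

We may assume that $B$ is large. Put $\delta=B^{-1/8}$. Outside the exceptional event, every solution with $n_i\ge B^{3/4}$ has $V_i(n_i)=n_i(1+O(\delta))$ and sample standard deviation $\sigma_i(1+O(\delta))$. If such a solution is not covered, then

$$\frac{|S_i(n_i)|}{\sqrt{V_i(n_i)}}\ge(1-O(\delta))\,z,\qquad z=g\!\left(\frac B{\alpha n_i}\right).$$

Here $z\ge g(1)>1$, and $z^2=O(\ln B)$ by (6). By (5), $G'(u)/G(u)=O(u)$ for $u\ge(1+g(1))/2$. It follows that

$$U(V_i(n_i),S_i(n_i))\ge(1-O(\delta\ln B))\,n_iG(z)=(1-O(\delta\ln B))\,B/\alpha .$$

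By (15), this occurs with probability at most $\alpha+O(\delta\ln B)$. Adding the probability of the exceptional event completes the proof. □
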